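# Two anchors generically determine the tree of blobs of a binary species network under the coalescent

Claude

*Autonomous unpublished manuscript*

## Abstract

The quartets that contain two fixed "anchor" leaves define an additive distance for a species tree, but this result omits the anchors and assumes that there is no hybridization. In this paper, we remove both restrictions. Consider any binary network on $n$ leaves under the network multi-species coalescent, and any two anchors. For all parameters outside a set of measure zero, we show that the probabilities of the $\binom{n-2}{2}$ anchored quartets determine the tree of blobs (the tree formed by the cut edges) on all $n$ leaves. The best previous bound that we know is $O(n^3)$ adaptively chosen quartets. For trees, no parameters are excluded, and internal branch lengths are also determined. We then give an estimator that takes $O(mn^2)$ time on $m$ error-free gene trees and is statistically consistent outside the same exceptional set. Finally, we prove that the quadratic bound is optimal. A method that sees only quartet probabilities needs $\Omega(n^2)$ of them in the worst case, even if it is adaptive, randomized, and given exact values.

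## 1 Introduction

Converting quartet trees to pairwise distances makes distance-based reconstruction possible when quartets are the only quantities that are easy to estimate. Sayyari and Mirarab [1, 2] showed that the quartets containing two fixed anchors define an additive matrix for the true tree on the *other* $n-2$ leaves [1, Theorem 1]. To reach the complete leaf-set, they combine several anchor pairs, and to obtain internal branch lengths, they use all pairs [1, Theorem 4]. The resulting method, DISTIQUE, is statistically consistent under the multi-species coalescent [1, Theorem 8]. Later quartet distances [3, 4] use all quartets.

These guarantees require the species history to be a tree. With hybridization, gene trees are modeled by the network multi-species coalescent [5], and species tree methods can be inconsistent [6]. A natural target is then the *tree of blobs*, which keeps the cut edges of the network and contracts everything else. It equals the species tree when there is no hybridization.

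Allman et al. [7] proved that the tree of blobs of a binary network is generically identifiable from the probabilities of all $\binom n4$ quartets, and TINNiK [8] is based on this result. TOB-QMC [9] and ECToBlob [10] instead contract edges of a binary tree that is meant to refine the tree of blobs, so they must first obtain such a tree. To our knowledge, the smallest number of quartets proved sufficient for all binary networks is $O(n^3)$, due to Frohn et al. [11]. In contrast, $O(n\log n)$ adaptively chosen quartets suffice for trees [12] and for networks with disjoint cycles [11].

In this paper, we first show that the quartets of *one arbitrary anchor pair* determine the tree of blobs on the *complete* leaf-set (Theorem 1). The result holds for generic parameters on every binary network, with no bound on the number or arrangement of hybridizations. Every anchored quartet can look tree-like even when the network is not a tree, so we detect blobs by comparing probabilities across quartets. For trees, one anchor pair gives the additive matrix for which [1] uses all pairs (Theorem 2).

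We then give algorithms for generic parameters. The tree of blobs can be computed from $O(n^2)$ equality tests, and a binary refinement of it from an expected $O(n\log n)$ anchored quartets (Theorems 4 and 5). Both algorithms give consistent estimators from error-free gene trees (Theorem 6). Finally, among methods that see only quartet probabilities and are correct for generic parameters, no choice of quartets improves on two anchors by more than a constant factor in the worst case (Theorem 7).

## 2 Theoretical results

We first characterize the tree of blobs, then turn to algorithms and estimation, and end with the lower bound.

### 2.1 Anchored quartet probabilities

**Definitions:** Let $\mathcal L$ be a set of $n\ge4$ leaves. A *network* $N$ is a finite directed acyclic graph with leaf-set $\mathcal L$ and a single root, which has out-degree two. Leaves have in-degree one. Every other node is a *tree node* (in-degree one, out-degree two) or a *hybrid node* (in-degree two, out-degree one). Thus all our networks are binary. Parallel edges are allowed.

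A *displayed tree* is obtained by keeping one parent edge of each hybrid node, deleting the parts that lie on no path between leaves, and suppressing degree-two nodes. A bipartition of $\mathcal L$ is a *cut split* if it is induced by a cut edge of the underlying undirected graph. The *tree of blobs* $\mathcal B(N)$ is the unrooted tree whose splits are the cut splits.

Fix distinct anchors $u,v$, and let $\mathcal L'=\mathcal L-\{u,v\}$. We root all trees at $u$, and call the side of a split that avoids $u$ its *cluster*. The clusters of $\mathcal B(N)$ are the *cut clusters*. As in [1], $ab.cd$ is the quartet topology that separates $a,b$ from $c,d$. We abbreviate $ab.cu$ to $ab|c$.

We use two elementary facts about trees. For fixed $c$, the relation "$a=b$ or $ab|c$" is transitive. A nonempty set $C\subseteq\mathcal L-\{u\}$ is a cluster exactly when $ab|c$ for all distinct $a,b\in C$ and all $c\notin C\cup\{u\}$.

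**Model:** Each edge $e$ has a length $t_e>0$, and we set $x_e=\exp(-t_e)$. Each hybrid node $h$ has an inheritance probability $\gamma_h\in(0,1)$. The vector $\theta$ of all $x_e$ and $\gamma_h$ ranges over an open unit cube.

One lineage starts at each leaf and moves toward the root. Each pair of lineages in the same edge coalesces at rate one. At $h$, each lineage independently takes the first parent edge with probability $\gamma_h$, and otherwise the second. An infinitely long edge lies above the root.

Let $p(ab.cd)$ be the probability that the gene tree induces $ab.cd$. It is a polynomial in $\theta$. If $N$ is a tree that induces $ab.cd$ with internal length $d_0$, then [13]

$$p(ab.cd)=1-\tfrac23e^{-d_0},\qquad p(ac.bd)=p(ad.bc)=\tfrac13e^{-d_0}.\tag{1}$$

**Anchored tests:** For distinct $a,b,c\in\mathcal L-\{u\}$, the *symmetry test* is

$$S(a,b;c):\quad p(ac.bu)=p(bc.au).$$

For distinct $a,b,c\in\mathcal L'$, the *exchange test* is

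$$E(a,b;c):\quad p(au.cv)=p(bu.cv)\ \text{ and }\ p(av.cu)=p(bv.cu).$$

These equations have the form of the cut and exchange invariants of Allman et al. [14]. We call $\theta$ *regular* if every test that holds at $\theta$ holds at all parameter values. A quartet is *anchored* if it contains both $u$ and $v$.

**Theorem 1** *For every network $N$ and all anchors $u,v$, the non-regular parameters lie in the zero set of a nonzero polynomial. If $N$ is a tree, all parameters are regular. At regular parameters, a nonempty set $C\subseteq\mathcal L-\{u\}$ is a cut cluster if and only if one of the following holds:*

1. *$v\in C$, and $S(a,v;c)$ holds for all $a\in C-\{v\}$ and $c\in\mathcal L'-C$;*
2. *$v\notin C$, and for all distinct $a,b\in C$, the test $S(a,b;v)$ holds and $E(a,b;c)$ holds for every $c\in\mathcal L'-C$.*

*Thus the probabilities of the $\binom{n-2}{2}$ anchored quartets determine $\mathcal B(N)$.*

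The proof is in Appendix A. We show that a test that holds identically imposes a constraint on every displayed tree, and that a split shared by all displayed trees comes from a cut edge. Case 1 also follows by combining [7, Theorem 1] with [11, Lemma 1]. Case 2 is what allows the anchors to stay fixed.

**Example:** Start with the rooted tree $(u,(v,(a,b)))$. Add a leaf $c$ whose parent is a hybrid of the branches leading to $a$ and $b$, with probability $\gamma$ on the side of $a$. Let $x_0$ belong to the edge above the common ancestor of $a$ and $b$. Let $x_1,x_2$ belong to the edges just below it, on the sides of $a$ and $b$. Then

$$p(au.bv)=\frac{x_0}3,\quad p(au.cv)=\frac{x_0(\gamma x_1+1-\gamma)}3,\quad p(bu.cv)=\frac{x_0(\gamma+(1-\gamma)x_2)}3,$$

and these values do not change when $u$ and $v$ are swapped. Each anchored quartet therefore fits (1) exactly. However, the three values are generically distinct, so every exchange test fails and the blob is detected. When $\gamma(1-x_1)=(1-\gamma)(1-x_2)$, the set $\{a,b\}$ satisfies Case 2 without being a cut cluster. Hence the characterization needs regularity.

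For a tree, the anchored quartets also give an explicit distance. For a quartet topology $q$, let $\ell(q)$ be its internal length if the tree induces $q$, and zero otherwise. For $a\in\mathcal L'$, with maxima over $b\in\mathcal L'-\{a\}$, put

$$h(a)=\max_b\ell(ab.uv),\qquad s(a)=\max_b\ell(bu.av),\qquad s'(a)=\max_b\ell(au.bv).$$

For distinct $a,b\in\mathcal L'$, define a symmetric matrix with zero diagonal by

$$\Delta[a,b]=h(a)+h(b)-2\ell(ab.uv)+\ell(au.bv)+\ell(bu.av),$$

$$\Delta[u,a]=s(a)+h(a),\qquad\Delta[v,a]=s'(a)+h(a),\qquad\Delta[u,v]=s(a)+s'(a).$$

**Theorem 2** *For a binary tree $T$ with positive internal branch lengths, $\Delta$ is additive on the complete leaf-set and has the topology and internal branch lengths of $T$.*

*Proof.* Each $a\in\mathcal L'$ lies in a subtree hanging from the $u$–$v$ path. The value $h(a)$ is the distance from that path to the neighbor of $a$. If this distance is positive, the maximum is attained by any $b$ in the sister group of $a$. The values $s(a)$ and $s'(a)$ are the distances from the attachment node of $a$ to the neighbors of $u$ and $v$. If positive, they are attained by $b$ in the first and last hanging subtree, respectively.

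If $a$ and $b$ lie in different hanging subtrees, then $\ell(ab.uv)=0$, and $\ell(au.bv)+\ell(bu.av)$ is the distance between their attachment nodes. Otherwise that sum is zero, and $\ell(ab.uv)$ is the depth of their common ancestor in the hanging subtree. So every entry of $\Delta$ is the total length of the internal branches between the two leaves. □

This is the matrix $D''$ of [1, Theorem 4], computed from $\Theta(n^2)$ quartets instead of $\Theta(n^4)$. Under the coalescent, (1) gives $\ell(q)=\max\{0,-\ln(\frac32(1-p(q)))\}$. By continuity, empirical frequencies give a consistent estimate of $\Delta$.

### 2.2 Reconstruction using anchored tests

Theorem 1 checks one candidate cluster at a time. To find all cut clusters quickly, we combine the tests into a single predicate.

**Valid predicates:** A predicate $Q(a,b;c)$ on distinct leaves of $\mathcal L-\{u\}$ is *valid* if:

- **(V1)** it is true whenever some cut cluster contains $a$ and $b$ but not $c$;
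- **(V2)** it is true only if every displayed tree has $ab|c$.

Write $c\prec a$ for $S(a,v;c)$. Define

$$Q_{uv}(a,b;c)=\begin{cases}S(a,b;c)& v\in\{a,b,c\},\\ E(a,b;c)\ \text{ or }\ (c\prec a\text{ and }c\prec b)&\text{otherwise.}\end{cases}$$

The predicate $Q_{uv}$ uses only anchored quartets, whereas $S$ uses quartets that contain the single anchor $u$.

**Lemma 3** *At regular parameters, both $Q_{uv}$ and $S$ are valid.*

---

**Algorithm 1** Anchored reconstruction. INSERT returns the tree of blobs. REFINE returns a binary refinement of it.

```
function INSERT(Q)
  X ← a list holding one leaf of L − {u};  F ← {X}
  for each remaining leaf x of L − {u}
    a ← first leaf of X
    for each later leaf b of X: if Q(x,b;a) then a ← b
    Z ← {a} ∪ {c ∈ X − {a} : Q(x,a;c) is false}
    C0 ← smallest member of F that contains Z
    call C ∈ F intact if Q(b,b';x) for all b,b' ∈ C adjacent in X
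    F ← {{x}} ∪ {C ∪ {x} : C ∈ F, C ⊇ C0}
              ∪ {C ∈ F : C is intact and does not properly contain C0}
    insert x into X just after the last leaf of C0
  return the tree with clusters F

function REFINE()
  return a path from u to v with the trees of SPINE(L') attached in order

function SPINE(Y)
  if Y is empty then return the empty list
  pick c ∈ Y uniformly at random
  Y⁻ ← {a ∈ Y − {c} : a ≺ c};   Y⁺ ← {a ∈ Y − {c} − Y⁻ : c ≺ a}
  return the list SPINE(Y⁻), RESOLVE(Y − Y⁻ − Y⁺), SPINE(Y⁺)

function RESOLVE(Y)
  pick c ∈ Y uniformly at random; if Y = {c} then return c
  divide Y − {c} into the classes of E(·,·;c), with one representative each
  merge-sort the classes into Y1,…,Yk, answering "does a precede b?" by E(c,a;b)
  return (…((c, RESOLVE(Y1)), RESOLVE(Y2)), …, RESOLVE(Yk))
```

---

Leaf insertion with contraction was used for trees of blobs in [11]. The exchange condition in Theorem 1 says that $C$ is a module of the matrix $p(au.cv)$, and both insertion and pivoting are familiar in modular decomposition [15, 16]. Random pivots have also been used to reconstruct trees from triplets [17].

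**Theorem 4** *For every network and every valid $Q$, INSERT returns $\mathcal B(N)$ using $3\binom{n-2}{2}$ evaluations of $Q$ and $O(n^2)$ other operations.*

**Theorem 5** *At regular parameters, REFINE always returns a binary tree that contains every cut split. It reads $O(n\log n)$ anchored quartets in expectation.*

The proofs of Lemma 3 and both theorems are in Appendix A. For INSERT, we show that the stored sets always include the restrictions of the cut clusters, and are always clusters of all restricted displayed trees. These two bounds coincide once every leaf has been inserted.

### 2.3 Coalescent-based estimation from gene trees

Assume that we observe $m$ independent, error-free, unrooted gene tree topologies on $\mathcal L$. We replace each probability by its empirical frequency, and accept an equation if its two sides differ by at most

$$\tau=\sqrt{2\ln(n^3/\eta)/m},\qquad 0<\eta<1.$$

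**Margin:** The *discrepancy* of a test is the largest absolute difference between the two sides of its equations, at the true parameters. Let $\delta$ be the smallest positive discrepancy among the tests that the chosen algorithm can use.

**Theorem 6** *Suppose that $\theta$ is regular and $m>8\delta^{-2}\ln(n^3/\eta)$. With probability at least $1-\eta$, every such test is answered correctly. On that event:*

- *INSERT, with $Q_{uv}$ or with $S$, returns $\mathcal B(N)$ in $O(mn^2)$ time;*
- *REFINE returns a binary refinement of $\mathcal B(N)$ in expected $O(mn\log n)$ time.*

*With $\eta=1/m$, the success probability tends to one as $m\to\infty$, without knowledge of $\delta$.*

*Proof.* The quartets containing $u$ have at most $n^3/2$ topologies in total. By Hoeffding's inequality, all their frequencies are within $\tau/2$ of the true probabilities, except with probability at most $n^3e^{-m\tau^2/2}=\eta$. On this event, true equations are accepted. A false test has empirical discrepancy at least $\delta-\tau>\tau$, and is rejected. Lemma 3 and Theorems 4 and 5 now apply. With $\eta=1/m$, the condition on $m$ holds for all large $m$.

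After $O(mn)$ preprocessing for lowest common ancestors [18], each frequency takes $O(m)$ time. To form classes in RESOLVE, represent $a$ by its estimated pair $(p(au.cv),p(av.cu))$. Store the class representatives in a search tree indexed by the cells of a grid of side $\tau$. Each cell holds at most one representative, and only nine cells need to be inspected for each leaf. This takes $O(\log n)=O(m)$ time per leaf. □

When $N$ is a tree, both outputs are the species tree. Thus Theorem 6 extends the consistency guarantee of [1, Theorem 8] to networks, using one anchor pair and no supertree step.

### 2.4 A matching lower bound

A *quartet method* accesses its input only by choosing sets of four leaves and receiving their three exact probabilities. It may use randomness, earlier answers, and unlimited computation.

**Theorem 7** *For each $n\ge4$, there is a network $N_0$ with $O(n^4)$ hybrid nodes with the following property. Let $0\le\eta<1/2$. Suppose that a quartet method returns $\mathcal B(N)$ with probability at least $1-\eta$, for every network $N$ on $\mathcal L$ and almost every $\theta$. Then, for almost every parameter of $N_0$, the expected number of quartets it reads is at least*

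$$\frac{1-2\eta}{4}\left\lfloor\frac{n^2}{4}\right\rfloor .$$

For $\eta=0$, two fixed anchors are therefore optimal within a factor of eight. The proof, in Appendix A, constructs hybridizations that destroy a cut edge but are visible only to quartets containing one particular pair of leaves.

Frohn et al. [11] use a combinatorial query instead. It reports whether the subnetwork induced on four leaves has a cut split with two leaves on each side (a *quarnet-split*), and if so, which one. We can replace their cubic bound with a tight one.

**Corollary 8** *In the worst case, $\Theta(n^2)$ adaptive quarnet-split queries are necessary and sufficient to determine the tree of blobs of a binary network. The upper bound is attained in $O(n^2)$ time.*

*Proof.* A topology is a quarnet-split exactly when it is the only displayed topology on its four leaves [19, Lemma 5.1]. So the predicate "$ab.cu$ is a quarnet-split" is valid, and Theorem 4 applies. Conversely, for generic parameters, the three probabilities of a quartet determine the answer to its quarnet-split query [7, Theorem 1]. Any algorithm using these queries thus gives a quartet method, and Theorem 7 applies. □

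## 3 Discussions and future work

We showed that, for generic parameters, one anchor pair determines the tree of blobs of any binary network. A refinement can be found with $O(n\log n)$ quartets in expectation, but deciding which of its edges are cut edges can require quadratically many.

Our results are theoretical, and we have not evaluated the estimators on data. With two fixed anchors, the margin can be exponentially small in the branch lengths. In the example of Section 2.1, $\delta\le x_0/3$. A similar difficulty with long branches was reported for DISTIQUE [1]. On trees, INSERT with $S$ avoids it, because (1) gives $\delta=1-e^{-f}$, where $f$ is the shortest internal branch length. For $f\le1$ and fixed $\eta$, this variant needs $O(f^{-2}\log n)$ genes, the same order as exact ASTRAL [20].

Several questions remain. The best constant in front of $n^2$ lies between $1/16$ and $1/2$ for methods with $\eta=0$. Our lower bound uses many hybridizations, and it does not apply to methods that use more information than individual quartet probabilities. Finally, we do not know how much of the internal structure of a blob can be recovered from two anchors.

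# Appendices

## A Theorem proofs

The first lemma is a consequence of [11, Lemma 1] and [19, Lemma 5.1]. We give a direct proof that covers our definition of a network.

**Lemma 9** *A bipartition $A|B$ of $\mathcal L$ is a cut split if and only if it is a split of every displayed tree.*

*Proof.* Keeping one parent edge of each hybrid node gives a spanning tree, which contains every cut edge. This proves one direction. For the other, suppose that $A|B$ is not a cut split, so $|A|,|B|\ge2$.

The nodes that lie on every directed path from the root to $A$ form a chain. Let $r_A$ be the lowest of them, and define $r_B$ similarly. The node $r_A$ is not a leaf. It is not a hybrid node either, since its child would then be a lower node of the chain.

Suppose that $r_A$ has no descendant in $B$. Then every descendant $w\ne r_A$ of $r_A$ leads to a leaf of $A$. Any edge entering $w$ extends to a path from the root to $A$, and this path visits $r_A$ before $w$. Hence the single parent edge of $r_A$ is the only edge that joins $r_A$ and its descendants to the remaining nodes. This makes $A|B$ a cut split, a contradiction. So $r_A$ has a descendant in $B$, and likewise $r_B$ has one in $A$. A path from the root through $r_A$ to $B$ contains $r_B$. By symmetry, we may assume that $r_B$ equals $r_A$ or is an ancestor of it.

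We apply Menger's theorem twice. First, there are two vertex-disjoint directed paths from the children of $r_A$ to $A$. Otherwise, one node below $r_A$ would meet every path from the root to $A$. Together with $r_A$, these paths form an undirected path $P$ between leaves $a_0,a_1\in A$. It contains both children of $r_A$, and one of these, $z$, leads to $B$.

Second, there are vertex-disjoint directed paths $R_0$ and $R_1$, from the root and from $z$, to leaves $b_0,b_1\in B$. Otherwise, one node would meet all paths from the root to $B$ and all paths from $z$ to $B$. That node would be strictly below $r_B$, which is impossible.

At hybrid nodes on $P$, keep the parent edge in $P$. At the other hybrid nodes on $R_0\cup R_1$, keep the parent edge in that path. Choose the rest arbitrarily. In the resulting spanning tree, $b_1$ joins $P$ at a node of $R_1$, which is not $r_A$. The leaf $b_0$ joins $P$ at a node of $R_0$, or at $r_A$ if $R_0$ avoids $P$. These nodes differ, so the displayed tree does not induce $a_0a_1.b_0b_1$. □

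**Lemma 10**

(a) *If a cut cluster $K$ contains $a,b$ but not $c$, then $S(a,b;c)$ holds at all parameters. If also $v\notin K$ and $c\ne v$, so does $E(a,b;c)$.*

(b) *If $S(a,b;c)$ or $E(a,b;c)$ holds at all parameters, then every displayed tree has $ab|c$.*

*Proof.* Part (a) is the usual exchangeability argument [7, 14]. The law of a gene quartet can be computed by following only its four lineages, and their first coalescence fixes the unrooted topology. Let $e$ be a cut edge for $K$. Lineages that start below $e$ must pass through it, and meet no outside lineage before leaving it.

For $S$, exactly two of the four lineages start below $e$. If they coalesce before entering $e$, the topology is $ab.cu$. Otherwise they are exchangeable on entering $e$, and the other two topologies are equally likely.

For $E$, suppose first that $K$ is below $e$. The lineage of $a$, or of $b$, enters $e$ alone, so the law of its quartet with $c,u,v$ is the same in both cases. Suppose instead that $c,u,v$ are below $e$. Either two of them coalesce before entering $e$, which fixes the topology, or all three enter $e$ and the three topologies are equally likely. Again, the law does not depend on whether the fourth leaf is $a$ or $b$.

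For (b), a polynomial identity on the open cube also holds when every $\gamma_h$ is $0$ or $1$. The test therefore holds under the coalescent on each displayed tree $T$, which is binary and has positive branch lengths. For $S$, equation (1) forces $ab.cu$.

For $E$, the quartets $\{a,c,u,v\}$ and $\{b,c,u,v\}$ have the same three probabilities. By (1), they have corresponding topologies and equal internal lengths. Consider the subtree of $T$ spanned by $c,u,v$, which has three legs. The leaves $a$ and $b$ join the same leg at the same distance from the center, and hence at the same node. Since $T$ is binary, only one further edge meets that node. This edge separates $a,b$ from $c,u,v$. □

**Proof of Theorem 1:** For each test that does not hold identically, take the sum of the squared differences in its equations. The product of these sums is a nonzero polynomial that vanishes at every non-regular parameter.

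If $N$ is a tree and a test holds at one parameter value, the proof of Lemma 10(b) gives an edge that separates $a,b$ from the other leaves in the test. By Lemma 10(a), the test holds identically. So all parameters of a tree are regular.

Cut clusters satisfy Case 1 or Case 2 by Lemma 10(a). Conversely, let $\theta$ be regular, and fix a displayed tree $T$. In Case 1, Lemma 10(b) gives $av|c$ for all $a\in C-\{v\}$ and $c\notin C\cup\{u\}$. By transitivity, $ab|c$ for all distinct $a,b\in C$. In Case 2, Lemma 10(b) gives the same conclusion directly. Thus $C$ is a cluster of every displayed tree, and Lemma 9 makes it a cut cluster. □

**Proof of Lemma 3:** Validity of $S$ is immediate from Lemma 10 and regularity. It remains to consider $Q_{uv}$ with $v\notin\{a,b,c\}$. Let a cut cluster contain $a,b$ but not $c$. If it avoids $v$, then $E(a,b;c)$ holds. If it contains $v$, then $c\prec a$ and $c\prec b$. This proves (V1). For (V2), use Lemma 10(b), and note that $av|c$ and $bv|c$ imply $ab|c$. □

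**Proof of Theorem 4:** The update preserves the following structure: $F$ consists of intervals of the list $X$, any two of which are nested or disjoint, and it includes $X$ and all singletons. Indeed, each retained set is contained in $C_0$ or is disjoint from it, and each extended set contains $C_0$. In particular, $|F|<2|X|$.

An insertion uses $3(|X|-1)$ evaluations of $Q$. With interval endpoints and prefix counts of the failed adjacent tests, its other work is $O(|X|)$. Summing over $|X|=1,\dots,n-2$ gives the stated bounds.

We prove two invariants, both of which hold initially:

- **(I1)** Every member of $F$ is a cluster of every displayed tree restricted to $X\cup\{u\}$.
- **(I2)** For every cut cluster $K$, the set $K\cap X$ is empty or belongs to $F$.

For (I1), fix a displayed tree and consider the insertion of $x$. If $C$ is intact, (V2) and transitivity give $bb'|x$ for all distinct $b,b'\in C$, so $C$ remains a cluster. If $C\supseteq C_0$, every $c\in X-C$ lies outside $Z$, so (V2) gives $xa|c$. Since $a\in C$ and $C$ was a cluster, transitivity shows that $C\cup\{x\}$ is a cluster.

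For (I2), let $C=K\cap X$. The case $C=\emptyset$ is immediate.

Suppose that $x\in K$. In the inner loop, a leaf $b\in C$ replaces any $a\notin C$, by (V1). A leaf $b\notin C$ cannot replace $a\in C$, by (V2), because displayed trees have $xa|b$. So the final $a$ lies in $C$. Now (V1) gives $Z\subseteq C$. Hence $C_0\subseteq C$, and $C\cup\{x\}$ is stored.

Suppose that $x\notin K$. Then $C$ is intact by (V1). Both $C$ and $C_0\cup\{x\}$ are clusters of a displayed tree restricted to $X\cup\{x,u\}$, so they are nested or disjoint. Therefore $C$ cannot properly contain $C_0$, and it is retained.

At the end, (I1), (I2), and Lemma 9 show that $F$ is exactly the set of cut clusters. □

**Proof of Theorem 5:** We use Lemma 10 throughout. Let $K$ be a cut cluster.

Suppose first that $v\in K$, and consider a call to SPINE. If $c\notin K$, then $K\cap Y\subseteq Y^+$. If $c\in K$, then $Y-K\subseteq Y^-$. By induction, $K-\{v\}$ is the leaf-set of a final segment of the returned list. So $K$ is a cluster of the output.

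Now suppose that $v\notin K$, and consider a call to SPINE with $K\subseteq Y$. If $c\notin K$, the exchange equations send all leaves of $K$ to the same part. If $c\in K$, displayed trees have $ac.uv$ for every $a\in K-\{c\}$. Neither $a\prec c$ nor $c\prec a$ can then hold, so $K$ lies in the middle part. Thus $K$ reaches one call to RESOLVE undivided.

In a call to RESOLVE with $K\subseteq Y$ and $c\notin K$, the set $K$ lies in one class, and we continue by induction. Suppose that $c\in K$. For $a\in K-\{c\}$ and $b\in Y-K$, the test $E(c,a;b)$ holds, while $E(a,b;c)$ and $E(c,b;a)$ fail. So each class lies inside or outside $K$, and every comparison between the two kinds favors the inside class. Merging two lists that have their inside classes first preserves this property. Hence $K$ consists of $c$ and an initial segment of the sorted classes, and it is a cluster of the output.

For the cost, each call to RESOLVE uses a different pivot. There are thus at most $n$ classes in all, and sorting needs $O(n\log n)$ tests. Apart from sorting, a call on $y$ leaves reads $O(y)$ quartets.

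Fix a displayed tree $T$ and a leaf $a$ in such a call. Let $y'$ be the size of the next call of the same function that contains $a$, or zero if there is none.

- In SPINE, order the leaves by where they join the $u$–$v$ path of $T$, breaking ties arbitrarily. This order extends $\prec$. A pivot of rank $i$ gives $y'\le\max(i-1,y-i)$, so $\mathbb E\,y'\le3y/4$.
- In RESOLVE, a leaf $b$ stays with $a$ only if $T$ has $ab|c$. For each unordered pair $\{b,c\}$, at most one of $ab|c$ and $ac|b$ holds. So $\mathbb E\,y'\le\big(y-1+\binom{y-1}2\big)/y<y/2$.

For either function, $a$ reaches recursion depth $j$ with probability at most $n(3/4)^j$. It therefore takes part in $O(\log n)$ calls in expectation. Summing over leaves completes the proof. □

**Proof of Theorem 7:** Split $\mathcal L$ into sets $A,B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For a network $N$, let $F_N$ be the polynomial map from its parameters to all $3\binom n4$ quartet probabilities. Let $\operatorname{rk}(N)$ be the maximum rank of its Jacobian over all real arguments.

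*Step 1: construction of $N_0$.* Suppose that the two root edges of $N$ are cut edges, with $A$ below one and $B$ below the other. For $(a,b)\in A\times B$, form $N^{+ab}$ as follows. Subdivide the root edge above $A$ and the pendant edge of $a$, and add an edge from the first new node to the second. Do the same for $B$ and $b$. The root edges of $N^{+ab}$ are again cut edges for $A|B$.

Start with a tree whose root separates $A$ from $B$. Apply this operation as long as some pair increases the rank. After at most $3\binom n4$ steps, we obtain a network $N_0$ with $O(n^4)$ hybrid nodes such that

$$\operatorname{rk}(N_0^{+ab})\le\operatorname{rk}(N_0)=:r\qquad\text{for all }(a,b)\in A\times B.$$

Write $F_0=F_{N_0}$, let $\rho$ be the root of $N_0$, and fix a pair $(a,b)$.

*Step 2: a modified process.* On $N_0$ with parameters $\theta$, let the lineages of $a$ and $b$ jump directly to $\rho$, independently and with probabilities $s$ and $t$. Let $G(\theta,s,t)$ be the resulting quartet probabilities. This is the process on $N_0^{+ab}$ with both root edges given length zero. The lengths of the other added edges are irrelevant, since each carries at most one lineage. So $G$ is the composition of $F_{N_0^{+ab}}$ with an affine map. Its Jacobian has rank at most $r$ everywhere, and $G(\theta,0,0)=F_0(\theta)$.

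*Step 3: a network without the cut.* Form $N_{ab}$ from $N_0$ by adding a new root with children $\rho$ and a new node $w$. Subdivide the pendant edges of $a$ and $b$, and add edges from $w$ to both subdivision nodes, with inheritance probabilities $s$ and $t$. Its parameters are $(\theta,s,t,z)$, where $z\in(0,1)^6$ describes the six additional edges. One displayed tree has $a,b$ as sisters, so $A|B$ is not a cut split. Hence $\mathcal B(N_{ab})\ne\mathcal B(N_0)$.

On every quartet that does not contain both $a$ and $b$, the probabilities under $N_{ab}$ equal those given by $G(\theta,s,t)$. To see this, note that at most one of the four lineages takes a new route. If none does, the edge above $\rho$ only prolongs the root population. If one does, the other three evolve identically in the two processes until they reach $\rho$. Either two of them have coalesced by then, which fixes the topology, or they are exchangeable and the topology is uniform in both processes.

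*Step 4: matching the probabilities.* The Jacobian of $F_0$ has rank $r$ at almost every parameter. Let $\theta_0$ be such a point. Choose $r$ output coordinates and a set $I$ of $r$ input coordinates that give a nonsingular minor at $\theta_0$. Let $\pi$ be the projection onto these outputs, and let $J$ be the set of remaining coordinates of $\theta$. By the inverse function theorem,

$$\Phi(\theta,s,t)=\big(\pi G(\theta,s,t),\,\theta_J,\,s,\,t\big)$$

maps a neighborhood of $(\theta_0,0,0)$ diffeomorphically onto an open box. We take the neighborhood small enough that $\theta$ stays in the parameter cube.

We have $\pi G\Phi^{-1}(y,\theta_J,s,t)=y$, and the Jacobian of $G\Phi^{-1}$ has rank at most $r$. Its derivatives in $\theta_J,s,t$ must therefore vanish, so $G\Phi^{-1}$ depends only on $y$. For a small neighborhood $U$ of $\theta_0$ and a small $\varepsilon>0$, define

$$\Psi(\theta,s,t)=\Phi^{-1}\big(\pi F_0(\theta),\,\theta_J,\,s,\,t\big),\qquad\theta\in U,\quad 0<s,t<\varepsilon .$$

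This map is a diffeomorphism onto an open set. It preserves $s$ and $t$, and satisfies

$$G(\Psi(\theta,s,t))=G(\theta,0,0)=F_0(\theta).$$

The parameters of $N_{ab}$ at which the method lacks its guarantee form a null set. So does the preimage of this set under $(\theta,s,t,z)\mapsto(\Psi(\theta,s,t),z)$. By Fubini's theorem, almost every $\theta\in U$ has a choice of $(s,t,z)$ outside this preimage. Countably many sets $U$ cover all points of rank $r$.

Thus, for almost every $\theta$, there is a parameter of $N_{ab}$ with two properties. The method succeeds there with probability at least $1-\eta$, and its probabilities agree with $F_0(\theta)$ on all quartets that do not contain both $a$ and $b$.

*Step 5: counting.* For almost every $\theta$, this conclusion holds for all pairs at once, and the method also meets its guarantee on $N_0$. Run the method on $N_0$ and on the matching parameter of $N_{ab}$, with the same random choices. With probability at least $1-2\eta$, both runs are correct, and so return different trees. The runs are identical until they read a quartet containing both $a$ and $b$. Hence the run on $N_0$ reads such a quartet with probability at least $1-2\eta$.

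There are $\lfloor n^2/4\rfloor$ pairs in $A\times B$, and each quartet contains at most four of them. Summing over pairs gives the bound. □
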